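# Passing T-Cal: The optimal number of labels for harmless recalibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibration tests are used to decide whether a recalibrated classifier can be trusted. A constant predictor passes them cheaply, so passing means little unless predictive quality is preserved. We ask how many labels are needed to post-process a $K$-class classifier so that it passes a given valid test on $n$ fresh points, with no increase in its log loss.

The answer is of order $n^{(2K+2)/(K+3)}$, which is $n^{6/5}$ for binary classification. The upper bound holds for every test and every data distribution. The lower bound already holds for Lipschitz mis-calibration. It is attained by the T-Cal test of Lee, Huang, Hassani and Dobriban when $K\le5$, and by a trimmed version of T-Cal for all $K$. We also find the optimal cost when some harm is tolerated or smoothness is assumed. If the test is not disclosed, no number of labels suffices. If the Brier score replaces the log loss, the cost is polynomially larger for $K\ge4$.

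## 1 Introduction

Probabilistic classifiers are often mis-calibrated. The standard remedy is to post-process their outputs with a map fitted to a labeled sample, and to judge the result on held-out data. Lee et al. (2023) treat this judgment as a hypothesis test. Their test, T-Cal, detects $s$-Hölder mis-calibration at the optimal rate $n^{-2s/(4s+K-1)}$. In their experiments, five recalibration methods are applied to nine networks, with one recalibration label for every four test labels. T-Cal and its companion test for discrete predictors reject 33 of the 45 results.

This raises a question for the party being tested: *how many labels does it take to pass?* Predicting the smoothed class frequencies passes every valid test after $O(n)$ labels, but discards the classifier. Histogram binning also discards information, and it harms a classifier that was calibrated to begin with. We therefore require that the log loss not increase, or increase by at most a tolerance $\tau$.

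Write $d=K-1$. Our contributions are the following.

- For every valid test, we give a method that passes with
$$N\asymp n\min\{\tau^{-d/4},\,n^{d/(4+d)}\}$$
labels, under every distribution (Theorem 3). Zero harm is allowed.
- We prove a matching lower bound for all methods (Theorem 4). For $K\le5$, T-Cal is the hardest calibration test to pass, up to a constant factor.
- For $s$-Hölder mis-calibration with class probabilities bounded away from zero, the exponent $d/(4+d)$ becomes $d/(4\max\{s,1\}+d)$ (Corollary 5). Smoothness helps only beyond the Lipschitz level.
- If the test is not disclosed, the cost is of order $n\tau^{-d/2}$ for $\tau\ge1/n$ and is infinite for $\tau=0$ (Theorem 6). If harm is measured by the Brier score, the cost is at least of order $n^{2-2/K}$ (Theorem 7).

The exponent comes from a balance. A test that keeps rejecting can be used to reduce the log loss by $N/n^2$. This gain pays for rounding the predictions to $B\asymp(n^2/N)^{d/2}$ values. A predictor with $B$ values can be made to pass with $n\sqrt B$ labels. Solving $N=n\sqrt B$ gives the rate.

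There are two main takeaways.

- **No fixed split is enough.** In the worst case, the recalibration set must be polynomially larger than the test set.
- **Disclosure matters.** For $K=2$ and $\tau=1/n$, a disclosed test costs $n^{6/5}$ labels and an undisclosed one costs $n^{3/2}$.

### 1.1 Related Works

**Recalibration.** Kumar et al. (2019) and Gupta and Ramdas (2021) bound the calibration error of binning methods. Sun et al. (2023) balance it against sharpness, obtaining risk $\tilde O(N^{-2/3})$ for $K=2$ under regularity conditions. Online counterparts include Foster and Hart (2023) and Hu et al. (2026). The latter show that calibration error $\varepsilon$ with excess loss $\varepsilon^2$ takes about $\varepsilon^{-3}$ rounds. These methods do not use the test, so in our setting they are subject to Theorem 6.

**Passing Tests.** A sequential forecaster can pass calibration tests without knowing the data distribution (Foster and Vohra, 1998), and can even pass any test that accepts the truth (Sandroni, 2003). In our problem the predictor is frozen before the test begins. The closest framework is outcome indistinguishability (Dwork et al., 2021). We borrow its scheme of alternating audits and updates, which goes back to Hébert-Johnson et al. (2018). For an $n$-sample test, the usual hybrid argument guarantees a gain of order $n^{-2}$ per update. Our rates require a gain of order $n^{-1}$ from $O(n)$ labels.

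**Sample Amplification.** The relation $N\asymp n\sqrt B$ also governs the enlargement of a sample of size $N$ by $n$ points in a $B$-parameter model (Axelrod et al., 2020, 2022). There the output is a dataset, and the model size is given in advance.

**Techniques.** We turn a test into a betting strategy through its Doob martingale; see Shafer (2021) and Koning and van Meer (2025). Averaging sequential predictors is classical (Yang and Barron, 1999), and our half-sized bets follow the shifted losses of van der Hoeven et al. (2023). We use subsample averaging for stability, as do Soloff et al. (2024), and unbiased rounding, as do Kakade and Foster (2008). The hard distributions are the bump perturbations of Ingster (1987) and Lee et al. (2023).

### 1.2 Notations

Let $\Delta$ be the probability simplex in $\mathbb R^K$, and let $\mathcal Y=\{e_1,\dots,e_K\}$ be its vertices. We write $[u]_k$ for a coordinate, $\|\cdot\|$ for the Euclidean norm, and $\bar s=\max\{s,1\}$. The constants $c,C$ and those hidden by $\asymp$ depend only on $(K,\alpha,\gamma)$, and on $(s,L)$ when smoothness is involved.

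## 2 Definitions and Setup

Let $Z\in\Delta$ be the output of a pre-trained classifier and $Y\in\mathcal Y$ the one-hot label. Their joint law $P$ is arbitrary. Put $\mathrm{reg}(z)=\mathbb E[Y\mid Z=z]$.

**Loss.** A *recalibration map* is a Borel map $g:\Delta\to\Delta$. Its log loss and calibration error are
$$\mathcal L(g)=-\mathbb E\log\langle g(Z),Y\rangle,\qquad \mathrm{Cal}(g)=\mathbb E\,\mathrm{KL}\big(\mathbb E[Y\mid g(Z)]\,\big\|\,g(Z)\big).$$
Both may be infinite. They are related by
$$\mathrm{Cal}(g)=\mathcal L(g)-\inf_{\phi:\Delta\to\Delta}\mathcal L(\phi\circ g).\tag{1}$$

**Audits.** Fix $\alpha\in(0,1)$ and $\gamma\in(0,(1-\alpha)/2)$. A law of $(U,Y)$ is *calibrated* if $\mathbb E[Y\mid U]=U$. An *audit* of size $n$ assigns to each submitted map $g$ a test $\xi_g:(\Delta\times\mathcal Y)^n\to[0,1]$. We require $\mathbb E\xi_g\le\alpha$ under i.i.d. sampling from every calibrated law, discrete laws included. An ordinary calibration test is an audit that ignores $g$. We assume joint measurability when $g$ ranges over a measurably parametrized family. The rejection probability of $g$ is
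$$\pi(g)=\mathbb E\,\xi_g\big((g(Z_i),Y_i)_{i\le n}\big).$$

**Hölder Continuity.** Let $\mathcal P_s$ consist of the laws with $\min_k[\mathrm{reg}(Z)]_k\ge1/(4K)$ almost surely, for which each coordinate of $\mathrm{reg}(z)-z$ is $(s,L)$-Hölder on $\Delta$. This means that its derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

**Goal.** A *method* receives $N$ independent draws from $P$, may randomize, and returns a map $\hat g$. It *passes the audit with harm $\tau$* if
$$\Pr\big(\pi(\hat g)\le\alpha+\gamma\ \text{ and }\ \mathcal L(\hat g)\le\mathcal L(\mathrm{id})+\tau\big)\ge1-\gamma.$$
Let $N^*(n,\tau)$ be the least $N$ such that, for every audit of size $n$, some method achieves this under every $P$. Define $N^*_s(n,\tau)$ in the same way with $P\in\mathcal P_s$.

## 3 A Harmless Recalibration Method

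### 3.1 Pass or Improve

We first describe one *round*, applied to a fixed map $g$. For $o=((u_i,y_i))_{i\le n}$ and $0\le j\le n$, let $V_j(o)$ be the mean of $\xi_g$ when each $y_i$ with $i>j$ is replaced by an independent draw from $\mathrm{Cat}(u_i)$. Define
$$W_j=1+\frac\gamma2(V_j-V_0),\qquad F_j=\mathbf 1\Big\{\sum_{i<j}F_i<1\Big\}\log\frac{1+W_j/W_{j-1}}2,\qquad\Lambda=\sum_{j=1}^nF_j.$$
Here $W_j$ is the wealth of a gambler who bets on rejection. The total $\Lambda$ is the log-wealth obtained by halving the stakes and stopping when sufficiently far ahead.

The round draws $Rn$ fresh pairs $(g(Z_i),Y_i)$, where $R$ is a constant. For a function $H$ of $n$ pairs, let $\mathbb UH$ be its average over all ordered $n$-tuples of distinct sample indices. Let $F_j^{u,y}$ denote $F_j$ with its $j$-th argument fixed at $(u,y)$. The round returns the number $\hat\Lambda=\mathbb U\Lambda$ and the map $\phi$ defined by
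$$\langle\phi(u),y\rangle=\langle u,y\rangle\cdot\frac1n\sum_{j=1}^n\mathbb U\exp(F_j^{u,y}).\tag{2}$$

**Algorithm 1: Pass or improve.** *Input:* a map $g_0$ and a budget $T\ge1$. Set $\theta=\gamma^2/16$. For $t=1,\dots,\lceil4T/\theta\rceil$:

1. Run a round on $g_{t-1}$, obtaining $\hat\Lambda_t$ and $\phi_t$.
2. If $\hat\Lambda_t\ge\theta$, set $g_t=\phi_t\circ g_{t-1}$. Otherwise set $g_t=g_{t-1}$ and call the round *quiet*.
3. If at least $t/2$ rounds so far are quiet, *halt* and return $g_i$ for a uniformly random quiet round $i$.

If the loop ends without halting, *time out* and return the last iterate.

**Proposition 1 (Pass or improve).** *Let $\eta=\gamma/4$. For a suitable $R=R(\gamma)$, Algorithm 1 uses at most $CTn$ labels and returns a map $g$ that is a function of $g_0$. With probability at least $1-\eta$, both statements below hold.*

1. **Pass.** *If it halts, then $\pi(g)\le\alpha+\gamma$ and $\mathcal L(g)\le\mathcal L(g_0)$.*
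2. **Improve.** *If it times out, then $\mathcal L(g)\le\mathcal L(g_0)-T/n$.*

The proof is in Appendix A.1. By (1), on this event the algorithm must halt whenever $\mathrm{Cal}(g_0)<T/n$.

### 3.2 Coarsening

Rounding a mis-calibrated predictor to a fixed grid of width $h$ can cost order $h$ in loss. Choosing the offset of the grid from the data reduces the cost to order $h^2$.

**Lemma 2 (Coarsening).** *There is a constant $C_1$ with the following property. Given a map $g$, a number $\delta\in(0,1]$ and $2N_1$ labels, one can construct $g'$ such that, with probability at least $1-2\eta$,*
$$\mathcal L(g')\le\mathcal L(g)+\frac\delta2+\frac{C_1\delta^{-d/2}}{N_1},\qquad\mathrm{Cal}(g')\le\frac{C_1\delta^{-d/2}}{N_1}.$$

The construction and proof are in Appendix A.2.

### 3.3 The Full Method

**Algorithm 2: Harmless recalibration.** Set $\delta=\max\{\tau,n^{-4/(4+d)}\}$, $T=\delta^{-d/4}$ and $N_1=\lceil2C_1Tn\rceil$.

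1. Run Algorithm 1 on $(\mathrm{id},T)$. If it halts, return its output. Otherwise call the output $g^{(1)}$.
2. Apply Lemma 2 to $g^{(1)}$, obtaining $g^{(2)}$.
3. Run Algorithm 1 on $(g^{(2)},T)$ and return its output.

Each step uses fresh labels.

**Theorem 3 (Harmless recalibration).** *Fix any audit of size $n$ and any $\tau\in[0,1]$.*

1. **Arbitrary distributions.** *Under every $P$, Algorithm 2 passes with harm $\tau$, using at most $Cn\min\{\tau^{-d/4},n^{d/(4+d)}\}$ labels.*
2. **Smooth distributions.** *For $s>1$, a variant passes with harm zero under every $P\in\mathcal P_s$, using at most $Cn^{1+d/(4s+d)}$ labels.*

The proof is in Appendix A.3.

## 4 Lower Bounds for Passing a Test

### 4.1 The Cost of Passing T-Cal

Let $B_1,\dots,B_{m^d}$ be the equal-volume partition of $\Delta$ constructed by Lee et al. (2023). It refines the cubic grid of width $1/m$. Each bin is a translate of $1/m$ times one of finitely many simplices. Given data $(U_i,Y_i)_{i\le n}$, put $D_i=Y_i-U_i$ and let $n_b$ count the $U_i$ in $B_b$. For a set $\mathcal I$ of bins, define
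$$\Gamma=\sum_{b\in\mathcal I:\,n_b\ge2}\frac1{n_b}\sum_{\substack{i\ne j\\U_i,U_j\in B_b}}\langle D_i,D_j\rangle,\qquad Q=|\{b\in\mathcal I:n_b\ge2\}|.$$
When $\mathcal I$ contains all bins, $\Gamma/n$ is the debiased plug-in estimator of Lee et al. For $m^d\le n$, *T-Cal* rejects if $\Gamma\ge K\sqrt{2m^d/\alpha}$.

When $m^d>n$, a map can inflate the variance of $\Gamma$ by crowding some predictions into a few bins. We therefore drop crowded bins. Let $\mathcal J$ index the $J$ bins contained in $\{z:\min_k[z]_k\ge1/(2K)\}$, and let $\nu$ be the uniform law on their union. *Trimmed T-Cal* uses
$$\mathcal I(g)=\{b\in\mathcal J:\nu(g^{-1}(B_b))\le4/J\}$$
and rejects if $\Gamma>\sqrt{8Q/\alpha}$. Both procedures are audits, as checked in Appendix A.5.

**Theorem 4 (Lower bound).** *For every $s>0$ there are $c\in(0,1]$ and $m_0$ with the following property. Suppose*
$$m_0\le m\le c\min\{\tau^{-1/2},n^{2/(4\bar s+d)}\}.$$
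*Let the audit be trimmed T-Cal or, if $m^d\le n$, T-Cal. For every method using $N\le cnm^{d/2}$ labels, there is $P\in\mathcal P_s$ under which*
$$\Pr\big(\mathcal L(\hat g)>\mathcal L(\mathrm{id})+\tau\ \text{ or }\ \pi(\hat g)\ge1-\gamma\big)\ge1-\gamma.$$

The proof is in Appendices A.4 and A.5. The law of $Z$ is fixed there, so unlabeled data do not help. Taking the largest admissible $m$ and using Theorem 3 gives the optimal rates.

**Corollary 5 (Optimal number of labels).** *There are constants $n_0$ and $\tau_0>0$ such that, for $n\ge n_0$ and $0\le\tau\le\tau_0$,*
$$N^*(n,\tau)\asymp n\min\{\tau^{-d/4},n^{d/(4+d)}\},\qquad N_s^*(n,\tau)\asymp n\min\{\tau^{-d/4},n^{d/(4\bar s+d)}\}.$$
*In particular, $N^*(n,0)\asymp n^{(2K+2)/(K+3)}$. T-Cal itself attains the first rate when $K\le5$, and the second when $d\le4\bar s$.*

### 4.2 Necessity of Disclosure

Let $N^{\mathrm{all}}(n,\tau)$ be the least $N$ for which a single method passes every audit of size $n$ with harm $\tau$, under every $P$.

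**Theorem 6 (Undisclosed audits).** *For suitable $n_0$ and $\tau_0>0$, and all $n\ge n_0$, we have $N^{\mathrm{all}}(n,0)=\infty$ and*
$$N^{\mathrm{all}}(n,\tau)\asymp n\tau^{-d/2}\qquad\text{for }1/n\le\tau\le\tau_0.$$

The proof is in Appendix A.6.

### 4.3 Dependence on the Score

A test can detect errors in small probabilities whose correction earns little in the Brier score $\mathbb E\|g(Z)-Y\|^2$. This leaves less gain to pay for coarsening.

**Theorem 7 (Brier score).** *Let $K\ge3$ and let $n$ be large. There is an audit of size $n$ such that passing it under every $P$, with zero harm in the Brier score, requires at least $cn^{2-2/K}$ labels.*

The proof is in Appendix A.5. For $K\ge4$, this exponent exceeds the log-loss exponent $2-4/(K+3)$.

## 5 Conclusion

We determined, up to constants, the number of labels needed to pass a calibration audit while preserving the log loss. The upper bound is distribution-free, and T-Cal or its trimmed version attains it.

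Three questions remain open. For $K\ge6$ our hardest audit inspects the submitted map, and we do not know whether a test that sees only the $n$ pairs can be equally hard. We have no matching upper bound for the Brier score. Finally, our method averages over exponentially many subsamples, and an efficient version would be useful.

## A Appendix: Proofs

### A.1 Proof of Proposition 1

**Overview of the proof.** The number $\hat\Lambda$ estimates both the evidence against $g$ and the gain from the update. A maximal inequality controls the accumulated estimation errors over all rounds.

**Step 1: the bets.** The quantity $W_{j-1}$ and the indicator in $F_j$ do not depend on $y_j$. The mean of $W_j$ over $y_j\sim\mathrm{Cat}(u_j)$ is $W_{j-1}$. Hence $\sum_y\langle u,y\rangle\exp(F_j^{u,y})=1$, so (2) maps $\Delta$ into $\Delta$.

Since $W_j\in[3/4,5/4]$, the numbers $r_j=\log(W_j/W_{j-1})$ satisfy $|F_j|\le|r_j|<1$. Let $j^*$ be the last index whose indicator equals one. Then
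$$\Lambda=\frac12\log W_{j^*}+\sum_{j\le j^*}\log\cosh\frac{r_j}2.$$
The stopping rule gives $\Lambda<2$. If $j^*<n$, then $\Lambda\ge1$. Using $\log\cosh(r/2)\ge r^2/10$ for $|r|\le1$, we obtain the pointwise bounds
$$|\Lambda|\le2,\qquad\Lambda\ge\frac12\log W_n,\qquad\sum_jF_j^2\le22.\tag{3}$$

Let the arguments be i.i.d. copies of $(g(Z),Y)$. Then $\mathbb EV_n=\pi(g)$. Also $\mathbb EV_0\le\alpha$, because redrawing all labels produces a calibrated law. As $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\pi(g)>\alpha+\gamma\quad\Longrightarrow\quad\mathbb E\Lambda\ge\frac12\Big(\frac{\gamma^2}2-\frac{\gamma^2}4\Big)=2\theta.\tag{4}$$

**Step 2: subsample averaging.** Let $H=\sum_{I\subseteq\{1,\dots,n\}}H_I$ be the Hoeffding decomposition of a bounded function. Its terms are orthogonal, and $H_I$ depends only on the arguments in $I$ and has mean zero in each of them.

For $|I|=k$, the variable $\mathbb UH_I$ is an average of $\binom{Rn}k$ orthogonal terms, each with second moment at most $\mathbb EH_I^2$. Contributions from different $k$ are orthogonal. Apply Cauchy–Schwarz to the $\binom nk$ sets of size $k$, and use $\binom nk/\binom{Rn}k\le R^{-k}$. This gives
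$$\mathrm{Var}(\mathbb UH)\le\sum_{I\ne\varnothing}R^{-|I|}\,\mathbb EH_I^2.\tag{5}$$
In particular, $\mathrm{Var}(\hat\Lambda)\le4/R$.

Let $\mathbb E_j$ integrate out the $j$-th argument, and take $H=\sum_j(F_j-\mathbb E_jF_j)$. Then $H_I=\sum_{j\in I}(F_j)_I$, so $\mathbb EH=0$ and $\mathbb EH_I^2\le|I|\sum_j\mathbb E(F_j)_I^2$. For $R\ge2$ we have $kR^{-k}\le1/R$. Thus (3) and (5) give $\mathbb E(\mathbb UH)^2\le22/R$. The error
$$\zeta=|\hat\Lambda-\mathbb E\Lambda|+|\mathbb UH|$$
therefore satisfies $\mathbb E\zeta^2\le52/R$. Jensen's inequality applied to (2) yields
$$\mathcal L(\phi\circ g)\le\mathcal L(g)-\frac1n\sum_j\mathbb U\,\mathbb E_jF_j\le\mathcal L(g)-\frac{\hat\Lambda-\zeta}n.\tag{6}$$

**Step 3: all rounds.** Let $\zeta_t$ be the error in round $t$, and set it to zero after termination. Put $\varepsilon=\theta\eta/4$ and $R=\lceil832/(\eta\varepsilon^2)\rceil$. Given the past, $\zeta_t$ has second moment at most $52/R$, and hence mean at most $\varepsilon/2$.

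The Hájek–Rényi–Chow inequality (Chow, 1960) states that a martingale with $M_0=0$ satisfies
$$\Pr\Big(\sup_t|M_t|/t\ge x\Big)\le x^{-2}\sum_tt^{-2}\,\mathbb E(M_t-M_{t-1})^2.$$
Apply it to the conditionally centered errors with $x=\varepsilon/2$. With probability at least $1-416/(R\varepsilon^2)\ge1-\eta/2$,
$$\sum_{i\le t}\zeta_i\le\varepsilon t\quad\text{for all }t.\tag{7}$$

Assume (7). If the algorithm has not halted by the end of round $t$, it has made more than $t/2$ updates. By (6),
$$\mathcal L(g_t)\le\mathcal L(g_0)-\frac{\theta t/2-\varepsilon t}n\le\mathcal L(g_0)-\frac{\theta t}{4n}.$$
This proves the second statement. It also gives $\mathcal L(g_i)=\mathcal L(g_{i-1})\le\mathcal L(g_0)$ for every quiet round $i$.

Suppose the algorithm halts at time $t$. By (4), a quiet round with $\pi(g_i)>\alpha+\gamma$ has $\zeta_i>\theta$. By (7), there are at most $\eta t/4$ such rounds, among at least $t/2$ quiet ones. The final draw selects one with probability at most $\eta/2$. ∎

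### A.2 Proof of Lemma 2

**Overview of the proof.** We add a small constant to each probability and round its square root. The added constant absorbs the cost of rounding near the boundary. We then estimate the label frequencies in each cell.

**Step 1: rounding.** Put $h^2=\delta/(120K)$ and $U=g(Z)$. Fix a class $k$. For $\omega\in[0,1)$, define
$$x=\sqrt{[U]_k+9h^2},\qquad x_\omega=h\lfloor x/h+\omega\rfloor,\qquad\ell(t)=t^2-2[Y]_k\log t.$$
For uniform $\omega$, the variable $x_\omega$ has mean $x$ and variance at most $h^2/4$. On $[x-h,x+h]\subset[2x/3,5]$, we have
$$|\ell'|\le10+3[Y]_k/x,\qquad\ell''\le2+\tfrac92[Y]_k/x^2.$$
Moreover, $\log[U]_k\le\log x^2-9h^2/x^2$. With $\beta=h^2\,\mathbb E([Y]_k/x^2)$, Taylor's theorem gives
$$\int_0^1\mathbb E\ell(x_\omega)\,d\omega\le\mathbb E\big([U]_k-[Y]_k\log[U]_k\big)+10h^2-8\beta.\tag{8}$$

Choose $\hat\omega$ to minimize the empirical mean of $\ell(x_\omega)$ over the first $N_1$ labels. We can write
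$$\ell(x_\omega)=\ell(x_0)+G\,\mathbf 1\{x/h-\lfloor x/h\rfloor\ge1-\omega\},\qquad G=\ell(x_0+h)-\ell(x_0),$$
where $\mathbb EG^2\le200h^2+18\beta$. Let $\mathcal D$ be the supremum over $\omega$ of the absolute difference between the empirical and true means of the second term. Symmetrize, sort the sample by fractional part, and apply Doob's $L^2$ inequality. This gives $\mathbb E\mathcal D\le4(\mathbb EG^2/N_1)^{1/2}$. Hence, with probability at least $1-\eta/K$,
$$2\mathcal D\le\frac{8K}\eta\sqrt{\frac{\mathbb EG^2}{N_1}}\le50h^2+\frac92\beta+\frac{64K^2}{\eta^2N_1}.$$
The true mean of $\ell(x_{\hat\omega})$ is at most the left side of (8) plus $2\mathcal D$. In this sum the coefficient of $\beta$ is negative, so that term can be dropped.

Do this for every class, and call the rounded values $\hat x_1,\dots,\hat x_K$. Set $[\tilde g(Z)]_k=\hat x_k^2/\sum_l\hat x_l^2$. Sum over classes and use $\log\sum_l\hat x_l^2\le\sum_l\hat x_l^2-1$. With probability at least $1-\eta$,
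$$\mathcal L(\tilde g)\le\mathcal L(g)+60Kh^2+C/N_1=\mathcal L(g)+\delta/2+C/N_1.$$
The vector $\hat x$ lies in $h\mathbb Z^K$, within sup-distance $4h$ of the unit sphere. Therefore $\tilde g$ takes $B\le Ch^{-d}$ values.

**Step 2: frequencies.** Use the other $N_1$ labels. On a level set of $\tilde g$ containing $j$ observations, $j_k$ of them in class $k$, set $[g']_k=(j_k+1)/(j+K)$. Let $q$ be the mass of this set and $p$ its conditional label law. We use the inequality
$$\mathbb E\frac1{1+\mathrm{Bin}(j,t)}\le\frac1{(j+1)t}.$$
Together with $\mathrm{KL}\le\chi^2$, it gives $\mathbb E[\mathrm{KL}(p\|g')\mid j]\le d/(j+1)$. Applying it again to $j\sim\mathrm{Bin}(N_1,q)$ gives $q\,\mathbb E\,\mathrm{KL}(p\|g')\le d/N_1$.

Sum over the level sets and apply Markov's inequality. With probability at least $1-\eta$,
$$\mathcal L(g')-\inf_\phi\mathcal L(\phi\circ\tilde g)\le\frac{dB}{\eta N_1}.$$
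Since $g'$ is a function of $\tilde g$, the left side bounds both $\mathrm{Cal}(g')$ and $\mathcal L(g')-\mathcal L(\tilde g)$. ∎

### A.3 Proof of Theorem 3

Algorithm 2 uses at most $CTn$ labels. The guarantees of its three steps hold together with probability at least $1-4\eta=1-\gamma$. Work on this event. If Step 1 halts, we are done.

Otherwise, note that $\delta-\tau\le T/n\le\delta$ and $C_1\delta^{-d/2}/N_1\le T/(2n)$. Hence
$$\mathcal L(g^{(2)})\le\mathcal L(\mathrm{id})-\frac Tn+\delta\le\mathcal L(\mathrm{id})+\tau,\qquad\mathrm{Cal}(g^{(2)})\le\frac T{2n}.$$
By (1), Step 3 cannot time out. Its output therefore passes and has loss at most $\mathcal L(g^{(2)})$. This proves the first part.

For the second part, take $T=n^{d/(4s+d)}$ and $N_1=\lceil C_2Tn\rceil$, and replace Step 2 as follows. Let $\mathcal F$ be a sup-norm $\epsilon$-net of the maps $\Delta\to\Delta$ with $(s,L)$-Hölder residual, where $\epsilon=N_1^{-s/(2s+d)}/(8K)$. We may take $\log|\mathcal F|\le C\epsilon^{-d/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For $P\in\mathcal P_s$, the bound $\mathrm{KL}\le\chi^2$ gives $\min_{\mathcal F}\mathcal L\le\mathcal L(\mathrm{reg})+8K^2\epsilon^2$.

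Let $g^{(2)}$ be the average of the first $N_1$ Bayes predictive maps under the uniform prior on $\mathcal F$. The product of the predictive probabilities is at least $|\mathcal F|^{-1}$ times the likelihood of any element of $\mathcal F$. Jensen's inequality then gives
$$\mathbb E\mathcal L(g^{(2)})\le\min_{\mathcal F}\mathcal L+\frac{\log|\mathcal F|}{N_1}\le\mathcal L(\mathrm{reg})+CN_1^{-2s/(2s+d)}.$$
We have $(Tn)^{-2s/(2s+d)}=T/n$. For large $C_2$, Markov's inequality yields $\mathcal L(g^{(2)})\le\mathcal L(\mathrm{reg})+T/(2n)$ with probability at least $1-2\eta$. Since $\mathrm{reg}$ minimizes $\mathcal L$, it follows that $\mathrm{Cal}(g^{(2)})\le T/(2n)$ and $\mathcal L(g^{(2)})\le\mathcal L(g^{(1)})+T/(2n)\le\mathcal L(\mathrm{id})$. Conclude as before. ∎

### A.4 The Hard Distributions

**Overview.** A harmless map must leave most bumps in their own bins. It cannot correct them, because it cannot learn their signs. The binned residual therefore stays large.

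We use two designs, each given by a set $\mathcal J$ of $J$ bins and a noise level $v$. In both, $Z$ has the uniform law $\nu$ on the union of these bins.

- The *interior design* is that of Section 4.1. It has $J\asymp m^d$ and $v=1$.
- The *boundary design* uses the bins contained in $\{[z]_1\le1/m,\ [z]_2\ge1/(2K)\}$. It has $J\asymp m^{d-1}$ and $v=2/m$.

The counts hold for large $m$, by comparing volumes.

There is $\rho=\rho(K)>0$ such that each $B_b$ contains a $d$-dimensional ball of radius $2\rho/m$, centered at some $z_b$. Fix a nonzero smooth function $\psi$ with values in $[0,1]$, supported in the ball of radius $\rho$. Put $\psi_b(z)=\psi(m(z-z_b))$. Then $\int\psi_b\,d\nu=\kappa/J$ for $b\in\mathcal J$, where $\kappa=\kappa(K)>0$. For $\sigma\in\{\pm1\}^{\mathcal J}$, define $P_\sigma$ by
$$\mathrm{reg}_\sigma(z)=z+a\sum_{b\in\mathcal J}\sigma_b\psi_b(z)(e_1-e_2).$$
On the supports of the bumps, $[z]_1,[z]_2\ge cv$. If $am$ is small enough, the perturbation changes these coordinates by at most half their values. The residual has $s$-Hölder norm at most $Cam^s$, since the bumps have disjoint supports. In the interior design, $P_\sigma\in\mathcal P_s$ whenever $a\le cm^{-\bar s}$.

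Call $g$ *close* if $\int\|g(z)-z\|^2d\nu\le18K(a^2+\tau)$. Harm at most $\tau$ implies closeness in the following two cases.

- For the Brier score, in either design, we have $\mathbb E\|g(Z)-\mathrm{reg}_\sigma(Z)\|^2\le2a^2+\tau$.
- For the log loss in the interior design, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ bound the same quantity by $2(4Ka^2+\tau)$.

For a map $g$, define
$$q_b=\nu(g^{-1}(B_b)),\qquad w_{bb'}=\int_{g^{-1}(B_b)}\psi_{b'}\,d\nu,\qquad\mu_b=\mathbb E_\sigma\big[[Y-g(Z)]_1\mathbf 1\{g(Z)\in B_b\}\big],$$
and let $\mathcal G(g)=\{b\in\mathcal J:q_b\le4/J,\ w_{bb}\ge\kappa/(2J)\}$.

**Lemma 8 (The residual persists).** *There are $c_0>0$ and $J_0$ with the following property. Suppose $J\ge J_0$, $a^2+\tau\le c_0m^{-2}$ and $Na^2\le c_0vJ$. Draw $\sigma$ uniformly and run any method on $N$ draws from $P_\sigma$. With probability at least $1-\gamma$, either $\hat g$ is not close or*
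$$\sum_{b\in\mathcal G(\hat g)}\mu_b^2\ge\frac{\kappa^2a^2}{64J}.\tag{9}$$

*Proof.* At most $J/4$ bins have $q_b>4/J$. If $w_{bb}<\kappa/(2J)$, then a subset of $B_b$ of mass at least $\kappa/(2J)$ is moved by at least $\rho/m$. For a close map and small $c_0$, this happens for at most $J/4$ bins. Thus every close map has $|\mathcal G|\ge J/2$.

The likelihood factorizes over bins, so the signs are independent under the posterior. Let $\bar\sigma_b$ be their posterior means. Given the other signs, the mean of $|\bar\sigma_b|$ is the total variation distance between the data laws with $\sigma_b=1$ and $\sigma_b=-1$. By Pinsker's inequality, this is at most $C(Na^2/(vJ))^{1/2}$. For small $c_0$, Markov's inequality gives $\sum_b\bar\sigma_b^2\le J/4$ with probability at least $1-\gamma/2$.

Condition on such data and on the method's randomness, and suppose that $\hat g$ is close. The set $\mathcal G$ and the matrix $w=(w_{bb'})_{b\in\mathcal G,b'\in\mathcal J}$ are now fixed. We have $(\mu_b)_{b\in\mathcal G}=\mu^0+aw\sigma$ for a fixed vector $\mu^0$. Under the posterior, $X=\|\mu^0+aw\sigma\|$ satisfies
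$$\mathbb EX^2\ge a^2\sum_{b\in\mathcal G}w_{bb}^2(1-\bar\sigma_b^2)\ge\frac{\kappa^2a^2}{16J}.$$
The rows of $w$ sum to at most $4/J$ and its columns to at most $1/J$, so its operator norm is at most $2/J$. A convex $\lambda$-Lipschitz function of independent variables in $[-1,1]$ has variance at most $4\lambda^2$ (the convex Poincaré inequality; Boucheron et al., 2013, Chapter 3). Hence $\mathrm{Var}(X)\le16a^2/J^2$. By Chebyshev's inequality, (9) fails with posterior probability at most $C/J\le\gamma/2$. ∎

### A.5 Proofs of Theorems 4 and 7

**Overview of the proof.** We show that (9) forces rejection, and then choose the largest number of bins allowed by Lemma 8.

In the boundary design, define the trimmed audit with the corresponding $\mathcal J$ and $\nu$, with $D_i=[Y_i-U_i]_1$, and with rejection region $\Gamma>v\sqrt{8Q/\alpha}$.

**Level.** Condition on the bin of each observation. Within a bin $b\in\mathcal I$, the $D_i$ are i.i.d. with some mean $\bar D_b$. Their second moment is at most $2v$, under $P_\sigma$ and under every calibrated law. In the interior design this follows from $\|D_i\|^2\le2$. In the boundary design it follows from $[U_i]_1\le v/2$ and $\Pr([Y_i]_1=1\mid U_i\in B_b)\le3v/4$. The variance formula for second-order U-statistics gives
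$$\mathbb E[\Gamma\mid\text{bins}]=S:=\sum_{b\in\mathcal I}(n_b-1)_+\|\bar D_b\|^2,\qquad\mathrm{Var}(\Gamma\mid\text{bins})\le8v^2Q+8vS.\tag{10}$$
Under a calibrated law, $S=0$. Chebyshev's inequality shows that both trimmed audits have level $\alpha$. So does T-Cal, since $8Q\le2K^2m^d$.

**Power.** Set $a^2=Av\sqrt J/n$ for a large constant $A$, and assume $a^2\le c_0m^{-2}$. Then $J\le n^2$, so $\bar Q=\min\{J,n^2/J\}\ge1$. Fix $g$ and $\sigma$ satisfying (9).

For a trimmed audit, $\mathbb EQ\le\sum_{b\in\mathcal I}\min\{1,n^2q_b^2/2\}\le2\bar Q$. For T-Cal with $m^d\le n$, we have $Q\le m^d\le C\bar Q$. In either case, with probability at least $1-\gamma/2$, we have $Q\le C\bar Q$ and the critical value is at most $Cv\sqrt{\bar Q}$.

Next, $S\ge S':=\sum_{b\in\mathcal G}(n_b-1)_+(\mu_b/q_b)^2$. For $n\ge2$,
$$\mathrm{Var}\big((n_b-1)_+\big)\le\min\{nq_b,n^2q_b^2\}\le6\,\mathbb E(n_b-1)_+.$$
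The first inequality holds because $(j-1)_+$ is $1$-Lipschitz and its square is at most $j(j-1)$. For the second, the mean equals $nq_b-1+(1-q_b)^n$. Use the third-order binomial expansion when $nq_b\le1$, and convexity in $q_b$ otherwise.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the terms of $S'$ have nonpositive covariances. Using (9), $q_b\le4/J$ and $(\mu_b/q_b)^2\le2v$, we get
$$\mathbb ES'\ge ca^2\min\{n,n^2/J\}=cAv\sqrt{\bar Q},\qquad\mathrm{Var}(S')\le12v\,\mathbb ES'.$$
Apply Chebyshev's inequality first to $S'$, and then conditionally through (10). Outside an additional event of probability $C/A$, we have $\Gamma\ge S/2\ge cAv\sqrt{\bar Q}/4$. These constants do not depend on $A$. Fixing $A$ large therefore gives $\pi(g)\ge1-\gamma$.

**Choice of parameters.** The condition $Na^2\le c_0vJ$ of Lemma 8 now reads $N\le c_0n\sqrt J/A$.

In the interior design, $a^2\asymp m^{d/2}/n$. The hypotheses of Theorem 4 ensure all conditions of Lemma 8, as well as $a\le cm^{-\bar s}$. The conclusion of Theorem 4 then holds on average over $\sigma$, and hence for some $\sigma$.

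In the boundary design, $a^2\asymp m^{(d-3)/2}/n$. With $\tau=0$, the condition $a^2\le c_0m^{-2}$ allows $m\asymp n^{2/K}$. For $K\ge3$ we have $J\to\infty$, and $n\sqrt J\asymp n^{2-2/K}$. Since $1-\gamma>\alpha+\gamma$, any method with fewer than $c_0n\sqrt J/A$ labels succeeds with probability at most $\gamma$ under some $P_\sigma$. This proves Theorem 7. ∎

### A.6 Proof of Theorem 6

**Upper bound.** Apply Lemma 2 with $g=\mathrm{id}$, $\delta=\tau\ge1/n$ and $N_1=\lceil C_1n\tau^{-d/2}/(2\gamma^2)\rceil$. With probability at least $1-\gamma$, the harm is at most $\tau$ and $\mathrm{Cal}(g')\le2\gamma^2/n$. The KL divergence between the test sample and its version with redrawn labels is $n\,\mathrm{Cal}(g')$. Pinsker's inequality gives $\pi(g')\le\alpha+\gamma$ for every audit.

**Lower bound.** Use the interior design. For each $\sigma$, define an audit as follows. Given $g$, compute
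$$\varphi(u)=\sum_{b\in\mathcal G(g)}\frac{\mu_b}{q_b}\mathbf 1\{u\in B_b\}$$
under $P_\sigma$, and reject if
$$\sum_i\varphi(U_i)[Y_i-U_i]_1>\Big(\frac1\alpha\sum_i\varphi(U_i)^2\Big)^{1/2}.$$
Chebyshev's inequality, conditionally on the $U_i$, shows that the level is at most $\alpha$.

Put $\lambda=n\sum_{b\in\mathcal G}\mu_b^2/q_b$. Under $P_\sigma$, the left side has mean $\lambda$ and variance at most $\lambda$, and $\mathbb E\sum_i\varphi(U_i)^2=\lambda$. Thus $\pi(g)\ge1-C/\lambda$. If (9) holds, then $\lambda\ge\kappa^2na^2/256$.

Take $a^2=A/n$ with $A$ large, and $m=\lfloor c\tau^{-1/2}\rfloor$ with $c$ small. Since $\tau\ge1/n$, Lemma 8 applies whenever $N\le c_0nJ/A\asymp n\tau^{-d/2}$. Any method with so few labels fails under some $P_\sigma$ against the corresponding audit.

**Zero harm.** Suppose a method with finite $N$ succeeds. Take $a=1/(4K)$, which is admissible in the interior design for every large $m$. Let $P_0$ be the calibrated law with $Z\sim\nu$. Under $P_0$, a harmless map equals the identity $\nu$-almost everywhere. The method returns such a map with probability at least $1-\gamma>1/2$.

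Put $\chi_b=a^2\int\psi_b^2([z]_1^{-1}+[z]_2^{-1})\,d\nu\le1/J$. The likelihood ratio of the uniform mixture of the $P_\sigma^N$ to $P_0^N$ has second moment
$$\mathbb E_{\sigma,\sigma'}\Big(1+\sum_b\sigma_b\sigma_b'\chi_b\Big)^N\le\prod_b\cosh(N\chi_b)\le e^{N^2/(2J)}.$$
This tends to one as $m\to\infty$. Hence, for some $m$ and $\sigma$, the method returns the identity with probability above $1/2$ under $P_\sigma$. For the identity, $\lambda=\kappa^2a^2n$. The audit above therefore rejects it with probability at least $1-\gamma$ when $n\ge n_0$. This is a contradiction. ∎
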